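# A MULTILEVEL CONTINUATION–BROYDEN METHOD FOR VARIATIONAL INEQUALITIES WITH OPTIMAL DETERMINISTIC COMPLEXITY ALONG REGULAR PATHS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a Jacobian-free method for the KKT system $H(z)=0$ of a possibly nonmonotone variational inequality in $n$ variables. Suppose that the Newton path from $z^0$ is regular, and that we know a bound $\beta$ on the inverse Jacobians and a spectral-norm Lipschitz constant $L$, which includes a term for changes of the active set. Put $\kappa=\beta^2L\|H(z^0)\|$. The method reaches the region of local convergence in $O(n+n\kappa/\log n)$ evaluations and then converges Q-superlinearly. Newton continuation with difference Jacobians gives $O(n+n\kappa)$. For large $n$ and $1\le\kappa\le e^{n/20}$, no deterministic method improves our bound on this class by more than a constant factor. A restarted version needs no constants: for data with locally Lipschitz Jacobians, either it converges Q-superlinearly to a KKT point, or its restart points have no regular accumulation point.

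*Key words*: Variational inequality, Broyden's method, global convergence, superlinear convergence, evaluation complexity

## 1. Introduction

Given $f:R^n\to R^n$, $g:R^n\to R^m$ and $h:R^n\to R^l$, the variational inequality problem asks for a point $x$ of $X=\{x: g(x)\le0,\ h(x)=0\}$ with

$$(y-x)^Tf(x)\ge0\quad\text{for all } y\in X. \tag{1.1}$$

We study methods that solve its KKT system $H(z)=0$ without derivatives of $f$. An *evaluation* returns $f,g,h,\nabla g,\nabla h$ at one point $x$.

Quasi-Newton methods for such problems go back to Josephy [11]. Yang and Li [19] globalized Broyden's method by a derivative-free line search. Their global theorem assumes solvable subproblems, a bounded level set, a Lipschitz Jacobian, and a regular accumulation point of a certain subsequence. Their rate is superlinear when the iterates converge to a regular solution. Li and Fukushima [12] obtained global and superlinear convergence by smoothing. These results are asymptotic. Explicit quasi-Newton rates are known locally [13], and globally for monotone equations [10].

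Without monotonicity, the global bounds known to us come from Newton-type methods. Consider a smooth system with an $L$-Lipschitz Jacobian whose inverse is bounded by $\beta$, and let $\kappa=\beta^2L\|H(z^0)\|$. Nesterov [16] reaches the region of fast convergence with $O(1+\kappa)$ Jacobians. Yudin and Gasnikov [20] show that this order is optimal for Gauss–Newton-type methods on a class that includes underdetermined systems. Newton continuation for strongly regular variational inequalities is analysed in [7], and continuation by Broyden steps in [8]. With difference Jacobians, the Newton bound becomes $O(n+n\kappa)$ evaluations.

We show that this count is not optimal, and we find the optimal one. Our hypothesis, Assumption A below, is that the Newton path $H(z(t))=tH(z^0)$ exists and is regular with constants $\beta$ and $L$. It holds with suitable constants if the level set is bounded and regular in the sense of [17, 19].

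1. Given the constants, the method reaches $\|H\|\le1/(100\beta^2L)$ within $1+2n\lceil100\kappa/\lfloor\log_2(n+1)\rfloor\rceil$ evaluations. After $n$ more, it converges Q-superlinearly at one evaluation per iteration (Theorems 3.1 and 4.1).
2. For large $n$ and $1\le\kappa\le e^{n/20}$, every deterministic method needs $\Omega(n+n\kappa/\log n)$ evaluations on this class (Theorem 5.1).
3. If the initial Jacobian is also supplied, $2^{\lceil100\kappa\rceil}$ evaluations reach the same accuracy in every dimension. For deterministic methods, exponential growth in $\kappa$ is unavoidable when $\kappa\le\log_2n$ (Corollary 3.1 and Theorem 5.1).
4. A restarted version needs neither the constants nor Assumption A. Either it converges Q-superlinearly to a KKT point, or its restart points have no regular accumulation point (Theorem 4.2). Compared with [19], it does not assume solvable subproblems, a bounded level set, or convergence of the iterates.

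Strict complementarity is never required. The method differs from that of [19]: Broyden's update is used in its final phase. In the global phase, each linearized problem is solved by two calls to the solver of the preceding iterate. One difference Jacobian then serves for about $\log_2n$ steps.

Recursive preconditioning of this kind is familiar from multilevel and Laplacian solvers [1, 18]. We apply it to past iterates and to piecewise linear models. Reusing one matrix over several steps is also an established idea, see [6]. The local analysis follows [3, 4]. The lower bound combines resisting oracles [15], hidden paths [9], and the difficulty of the cyclic shift for transpose-free solvers [14]; see [5] for lower bounds on linear systems.

We count evaluations only, in exact arithmetic. Our hard instances are unconstrained, and they are regular along the path but not on the whole level set. We do not claim optimality on smaller classes or among randomized methods. Nor do we claim that the active-set term in $L$ is the smallest possible.

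Section 2 describes the method. Sections 3 and 4 treat global and superlinear convergence, and Section 5 proves the lower bound.

## 2. Preliminaries

Norms are Euclidean or spectral, and $\|\cdot\|_F$ is the Frobenius norm. Write $z=(x,u,v)$ for points and $d=(y,\mu,\nu)$ for steps. Let

$$\mathcal L(z)=f(x)+\nabla g(x)u+\nabla h(x)v,$$

and let $J(z)$ be the Jacobian of $\mathcal L$ with respect to $x$. Throughout, $f$ is $C^1$, $g$ and $h$ are $C^2$, and $J$ is locally Lipschitz. The KKT points are the zeros of

$$H(z)=\big(\mathcal L(z),\ \min(u,-g(x)),\ -h(x)\big)=G(z)-Pw(z)_+, \tag{2.1}$$

where $G(z)=(\mathcal L(z),u,-h(x))$, $w(z)=u+g(x)$ and $P\mu=(0,\mu,0)$. An evaluation at $x$ gives $H(z)$, $w'(z)$ and all blocks of $G'(z)$ except $J(z)$. For $\theta\in[0,1]^m$ put

$$A(z,\theta)=G'(z)-P\,\mathrm{diag}(\theta)\,w'(z).$$

Let $\Theta_0(z)$ be the set of $\theta\in[0,1]^m$ with $\theta_i=1$ if $w_i(z)>0$ and $\theta_i=0$ if $w_i(z)<0$. We call $z$ *regular* if $A(z,\theta)$ is nonsingular for all $\theta\in\Theta_0(z)$.

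The regularity used in [17, 19] implies ours. To see this, let $I_1=\{i:u_i>\max(0,-g_i)\}$ and $I_0=\{i:-g_i>\max(0,u_i)\}$, and let $I_2$ contain the other indices. That condition requires, for

$$\mathbf A=\begin{pmatrix}J&\nabla g_{I_1}&\nabla h\\-\nabla g_{I_1}^T&0&0\\-\nabla h^T&0&0\end{pmatrix},\qquad \mathbf C=\begin{pmatrix}\nabla g_{I_2}\\0\\0\end{pmatrix},$$

that $\mathbf A$ be nonsingular and $\mathbf S=\mathbf C^T\mathbf A^{-1}\mathbf C$ be a P-matrix. Suppose $A(z,\theta)d=0$ with $\theta\in\Theta_0(z)$. Then $\mu_{I_0}=0$, and eliminating $(y,\mu_{I_1},\nu)$ gives $(1-\theta_i)\mu_i+\theta_i(\mathbf S\mu_{I_2})_i=0$ for $i\in I_2$. Thus $\mu_i(\mathbf S\mu_{I_2})_i\le0$ on $I_2$. The P-property gives $\mu_{I_2}=0$, and so $d=0$.

For a quantitative version, fix $\rho\in(0,\infty]$. With $\Pi$ the projection onto $[0,1]$, define the box

$$\Theta(z)=\prod_{i=1}^m\big[\Pi(w_i(z)/\rho-1),\ \Pi(w_i(z)/\rho+2)\big]\supseteq\Theta_0(z).$$

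Its $i$-th interval is $[0,1]$ if $|w_i(z)|\le\rho$, and a single point if $|w_i(z)|\ge2\rho$. It contains every difference quotient of $s\mapsto s_+$ between points within distance $\rho$ of $w_i(z)$.

**Definition 2.1.** *Let $\beta,L>0$. Put $b=2\beta$ and $R=1/(bL)$, and let $U(\bar z)$ be the closed ball of radius $R$ about $\bar z$. The point $\bar z$ is $(\beta,L,\rho)$-regular if*

(a) *$\|A(\bar z,\theta)^{-1}\|\le\beta$ for all $\theta\in\Theta(\bar z)$;*

(b) *on $U(\bar z)$, the maps $G'$ and $w'$ have Lipschitz constants $L_1$ and $L_2$, and $\|w'\|\le K$, where $L_1+L_2+K^2/\rho\le L$.*

The term $K^2/\rho$ vanishes for $\rho=\infty$. This choice is available when $m=0$, and for complementarity problems at points where $f'$ is a P-matrix.

**Lemma 2.1.** *Let $Z$ be a compact set of regular points. For all large $j$, every point of $Z$ is $(2^j,4^j,2^{-j})$-regular.*

*Proof.* Take $L_1,L_2,K$ valid on a large ball containing $Z$ in its interior. Then (b) holds for large $j$.

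Suppose (a) fails for infinitely many $j$. Along a subsequence we obtain $z_j\to z\in Z$, $\theta_j\to\theta$ and unit vectors $d_j\to d$ with $\|A(z_j,\theta_j)d_j\|<2^{-j}$. Here $\theta_j$ lies in the box at $z_j$ for $\rho=2^{-j}$, so $\theta\in\Theta_0(z)$. Then $A(z,\theta)d=0$ contradicts regularity. □

We next define the models. A map $\Psi(s)=(\psi_1(s_1),\dots,\psi_m(s_m))$ is *admissible at $z$* if each $\psi_i$

- is continuous and piecewise linear, with at most one breakpoint,
- vanishes at $0$, and
- has its slopes in the $i$-th interval of $\Theta(z)$.

Such a map is nonexpansive. For a map $\Psi$ with the first two properties, let $[\Psi]_z$ be the admissible map obtained by projecting the slopes onto these intervals. Let $\Psi_z$ be the result of this operation on $s\mapsto(w(z)+s)_+-w(z)_+$. Then

$$\Psi_z(s)=(w(z)+s)_+-w(z)_+\quad\text{if }\|s\|\le\rho. \tag{2.2}$$

Define

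$$M_z^\Psi(d)=G'(z)d-P\Psi(w'(z)d),$$

and let $M_{z,B}^\Psi$ be the same map with $J(z)$ replaced by a matrix $B$. The equation $M_{z,B}^\Psi(d)=r$ is a mixed linear complementarity problem, with complementarity conditions only for indices with $|w_i(z)|<2\rho$. Solving it needs no new evaluations.

**Lemma 2.2.** *Let $\bar z$ be $(\beta,L,\rho)$-regular, let $z,z'\in U(\bar z)$, and let $\Psi$ be admissible at $z$. Then:*

(1) *$z$ is regular, and $\|d-d'\|\le b\|M_z^\Psi(d)-M_z^\Psi(d')\|$ for all $d,d'$.*

(2) *$\|M_z^\Psi(d)-M_{z'}^{[\Psi]_{z'}}(d)\|\le L\|z-z'\|\,\|d\|$ for all $d$.*

(3) *$\|H(z')-H(z)-M_z^{\Psi_z}(z'-z)\|\le\frac L2\|z'-z\|^2$.*

(4) *$\|z-z'\|\le b\|H(z)-H(z')\|$, and $H(U(\bar z))$ contains the open ball of radius $R/b$ about $H(\bar z)$.*

(5) *If $\|B-J(z)\|\le1/(4b)$, then $M_{z,B}^\Psi(d)=r$ has a unique solution for every $r$, and $\|d\|\le\frac43b\|r\|$.*

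*Proof.* We first show $2KR\le\rho$ when $m\ge1$. A row of the middle block of $A(\bar z,\theta)$ has norm at most $K$, and at least $1/\beta$. Hence $\beta K\ge1$. For finite $\rho$ this gives $2KR=K/(\beta L)\le\rho/(\beta K)\le\rho$.

Corresponding endpoints of the intervals of $\Theta(z)$ and $\Theta(z')$ differ by at most $K\|z-z'\|/\rho$. Therefore

$$\|\Psi(s)-[\Psi]_{z'}(s)\|\le K\|z-z'\|\,\|s\|/\rho .$$

The left side of (2) is thus at most $(L_1+L_2+K^2/\rho)\|z-z'\|\|d\|$, which proves (2).

Let $\theta\in\Theta(z)$, and let $\bar\theta$ be its projection onto $\Theta(\bar z)$. The same estimate gives $\|A(z,\theta)-A(\bar z,\bar\theta)\|\le LR=1/(2\beta)$. Hence $\|A(z,\theta)^{-1}\|\le b$. Since $M_z^\Psi(d)-M_z^\Psi(d')=A(z,\theta)(d-d')$ for some $\theta\in\Theta(z)$, (1) follows.

For (3), note that $\|w'(z)(z'-z)\|\le2KR\le\rho$. Apply (2.2) and Taylor's formula to $G$ and $w$.

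For (4), both $w(z)$ and $w(z')$ lie within $\rho$ of $w(\bar z)$. So $w(z)_+-w(z')_+=\mathrm{diag}(\theta)(w(z)-w(z'))$ for some $\theta\in\Theta(\bar z)$. Averaging $G'$ and $w'$ over the segment gives

$$H(z)-H(z')=(A(\bar z,\theta)+E)(z-z'),\qquad\|E\|\le LR=1/(2\beta),$$

and the inequality follows. By invariance of domain, $H$ maps the interior of $U(\bar z)$ onto an open set. The boundary of this set lies in $H(\partial U(\bar z))$, whose distance from $H(\bar z)$ is at least $R/b$. This proves (4).

Finally, (1) gives $\|d-d'\|\le\frac43b\|M_{z,B}^\Psi(d)-M_{z,B}^\Psi(d')\|$. So $M_{z,B}^\Psi$ is injective with closed range. Its range is open by invariance of domain, and (5) follows. □

Put $\tau=R/(10\sqrt n)$ and

$$D_z(y)=\frac{\|y\|}{\tau}\Big(\mathcal L\big(x+\tau y/\|y\|,u,v\big)-\mathcal L(z)\Big),\qquad D_z(0)=0 .$$

Let $\hat M_z^\Psi(d)$ be $M_z^\Psi(d)$ with $J(z)y$ replaced by $D_z(y)$. It costs at most one new evaluation. The *difference matrix* $\hat J(z)$ has columns $D_z(e_i)$ and costs $n$ evaluations. If $z$ lies within $R/2$ of a $(\beta,L,\rho)$-regular point, then $\|D_z(y)-J(z)y\|\le L\tau\|y\|/2$. Consequently

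$$\|\hat M_z^\Psi(d)-M_z^\Psi(d)\|\le\frac{\|d\|}{20b},\qquad\|\hat J(z)-J(z)\|\le\frac1{20b}. \tag{2.3}$$

The following procedure approximately solves $M_{z^k}^\Psi(d)=r$ for $\Psi$ admissible at $z^k$. It uses the stored iterates $z^{k_0},\dots,z^k$ and one matrix $B_{k_0}$.

**Procedure $S_k(\Psi,r)$**

If $k=k_0$, return a solution of $M^\Psi_{z^k,B_k}(d)=r$. Otherwise:

(i) Compute $d_1=S_{k-1}([\Psi]_{z^{k-1}},r)$ and $r_1=r-\hat M_{z^k}^\Psi(d_1)$.

(ii) Put $a=w'(z^k)d_1$ and $\tilde\Psi(s)=\Psi(a+s)-\Psi(a)$.

(iii) Compute $d_2=S_{k-1}([\tilde\Psi]_{z^{k-1}},r_1)$ and return $d_1+d_2$.

**Algorithm 1**

The input is $z^0$ and $(\beta,L,\rho)$. Stop if $H(z^0)=0$. Otherwise put

$$\Delta=\|H(z^0)\|,\quad\kappa=\beta^2L\Delta,\quad T=\lceil100\kappa\rceil,\quad t_k=1-k/T,\quad q=\lfloor\log_2(n+1)\rfloor .$$

**Step 1.** For $k=0,\dots,T-1$, do the following. If $q$ divides $k$, set $k_0=k$ and $B_k=\hat J(z^k)$. Then set

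$$d^k=S_k\big(\Psi_{z^k},\ t_{k+1}H(z^0)-H(z^k)\big),\qquad z^{k+1}=z^k+d^k .$$

**Step 2.** Set $k=T$ and $B_T=\hat J(z^T)$.

**Step 3.** Stop if $H(z^k)=0$. Otherwise solve $M^{\Psi_{z^k}}_{z^k,B_k}(d^k)=-H(z^k)$, set $z^{k+1}=z^k+d^k$, and test whether

$$\|d^k\|\le2b\|H(z^k)\|\quad\text{and}\quad\|H(z^{k+1})\|\le\tfrac12\|H(z^k)\|. \tag{2.4}$$

**Step 4.** With $\gamma^k=\mathcal L(x^{k+1},u^k,v^k)-\mathcal L(z^k)$, set

$$B_{k+1}=B_k+\frac{(\gamma^k-B_ky^k)(y^k)^T}{\|y^k\|^2},$$

or $B_{k+1}=B_k$ if $y^k=0$. Increase $k$ by one and return to Step 3.

The run ends and is said to *fail* if a subproblem has no solution or (2.4) is violated.

## 3. Global Convergence

The complexity bounds rest on the following hypothesis.

**Assumption A.** There is a continuous path $z(t)$, $0\le t\le1$, of $(\beta,L,\rho)$-regular points with $z(1)=z^0$ and $H(z(t))=tH(z^0)$.

It holds if every point of $\Omega=\{z:\|H(z)\|\le\|H(z^0)\|\}$ is $(\beta,L,\rho)$-regular. Indeed, Lemma 2.2(4) lifts the segment from $H(z^0)$ to $0$ in finitely many pieces of length at most $R/(2b)$, and each lifted piece stays in $\Omega$. By Lemma 2.1, Assumption A therefore holds with suitable constants whenever $\Omega$ is bounded and consists of regular points.

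**Theorem 3.1.** *Under Assumption A, Step 1 of Algorithm 1 does not fail. It produces a point $z^T$ with*

$$\|H(z^T)\|\le\frac1{100\beta^2L},\qquad\|z^T-z(0)\|\le\frac R{25},$$

*and the number of evaluations up to this point is at most*

$$1+2n\left\lceil\frac{100\kappa}{\lfloor\log_2(n+1)\rfloor}\right\rceil .$$

The proof uses two lemmas. The first shows that the error of the recursion does not grow with its depth.

**Lemma 3.1.** *Suppose that each of $z^{k_0},\dots,z^k$ lies within $R/25$ of a $(\beta,L,\rho)$-regular point, that consecutive ones are at most $R/10$ apart, and that $\|B_{k_0}-J(z^{k_0})\|\le1/(20b)$. Then for every $r$ and every $\Psi$ admissible at $z^k$, the vector $d=S_k(\Psi,r)$ is well defined and*

$$\|M_{z^k}^\Psi(d)-r\|\le\tfrac14\|r\|,\qquad\|d\|\le\tfrac54b\|r\|. \tag{3.1}$$

*The procedure uses at most $2^{k-k_0}-1$ evaluations.*

*Proof.* By Lemma 2.2(1), the first inequality in (3.1) implies the second. We prove the first by induction on $k$.

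For $k=k_0$, Lemma 2.2(5) gives a solution with $\|d\|\le\frac43b\|r\|$. Its residual is at most $\|d\|/(20b)\le\|r\|/15$.

Let $k>k_0$. The points $z^{k-1}$ and $z^k$ lie in a common ball $U(\bar z)$, and $L\|z^k-z^{k-1}\|\le1/(10b)$. The induction hypothesis and Lemma 2.2(2) give

$$\|M_{z^k}^\Psi(d_1)-r\|\le\tfrac14\|r\|+\tfrac1{10b}\cdot\tfrac54b\|r\|=\tfrac38\|r\|. \tag{3.2}$$

By (2.3), $\|\hat M_{z^k}^\Psi(d_1)-M_{z^k}^\Psi(d_1)\|\le\frac1{16}\|r\|$. Hence $\|r_1\|\le\frac7{16}\|r\|$.

The map $\tilde\Psi$ is admissible at $z^k$, so the argument for (3.2) also gives $\|M_{z^k}^{\tilde\Psi}(d_2)-r_1\|\le\frac38\|r_1\|$. Moreover,

$$M_{z^k}^\Psi(d_1+d_2)=M_{z^k}^\Psi(d_1)+M_{z^k}^{\tilde\Psi}(d_2).$$

Therefore

$$\|M_{z^k}^\Psi(d_1+d_2)-r\|\le\Big(\frac38\cdot\frac7{16}+\frac1{16}\Big)\|r\|=\frac{29}{128}\|r\|\le\frac14\|r\| .$$

The numbers of evaluations satisfy $C_{k_0}=0$ and $C_k\le2C_{k-1}+1$, which gives the count. □

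Put $\delta=\Delta/T$. Then $\delta\le1/(100\beta^2L)$ and $b\delta\le R/25$.

**Lemma 3.2.** *Suppose that a path as in Assumption A exists for $t\in[\bar t,1]$, where $\bar t\ge0$. For every $k$ with $t_k\ge\bar t$, the iterate $z^k$ is defined and*

$$\|H(z^k)-t_kH(z^0)\|\le\delta,\qquad\|z^k-z(t_k)\|\le b\delta. \tag{3.3}$$

*Proof.* By Lemma 2.2(4), the path is locally, hence globally, Lipschitz with constant $b\Delta$. We prove (3.3) by induction, together with $\|d^i\|\le R/10$ for $i<k$. The case $k=0$ is clear.

Assume the claim for $k$ and let $t_{k+1}\ge\bar t$. The vector $r=t_{k+1}H(z^0)-H(z^k)$ has norm at most $2\delta$. By (2.3), Lemma 3.1 applies, and it gives

$$\|M_{z^k}^{\Psi_{z^k}}(d^k)-r\|\le\delta/2,\qquad\|d^k\|\le\tfrac52b\delta\le R/10 .$$

Both $z^k$ and $z^{k+1}$ lie in $U(z(t_k))$. Lemma 2.2(3) yields

$$\|H(z^{k+1})-t_{k+1}H(z^0)\|\le\frac\delta2+\frac L2\cdot\frac R{10}\cdot\frac52b\delta=\frac58\delta .$$

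Also $\|z^{k+1}-z(t_{k+1})\|\le\frac52b\delta+b\delta+b\delta\le R$. Lemma 2.2(4), applied at $z(t_{k+1})$, improves this bound to $b\delta$. □

*Proof of Theorem 3.1.* Lemma 3.2 with $\bar t=0$ gives the estimates for $z^T$. Iteration $k$ costs at most $2^{k-k_0}$ evaluations, including the one at $x^{k+1}$. A cycle of $q$ iterations, with its difference matrix, thus costs at most $n+2^q-1\le2n$. There are $\lceil T/q\rceil=\lceil100\kappa/q\rceil$ cycles, and one evaluation at $x^0$. □

The choice $q=1$ would give Newton continuation with difference Jacobians and the bound $O(n+n\kappa)$. The opposite choice gives a bound free of the dimension.

**Corollary 3.1.** *Suppose that Assumption A holds and $J(z^0)$ is supplied. With $B_0=J(z^0)$ and $q=T$, Step 1 attains the accuracy of Theorem 3.1 in at most $2^{\lceil100\kappa\rceil}$ evaluations.*

*Proof.* Lemmas 3.1 and 3.2 do not depend on $q$. The count is $1+\sum_{k<T}2^k=2^T$. □

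## 4. Superlinear Convergence

For $k\ge T$ put $E_k=B_k-J(z^k)$. If $y^k\ne0$, let $\Pi_k$ be the orthogonal projection onto $(y^k)^\perp$ and $\eta_k=\|E_ky^k\|/\|y^k\|$. If $y^k=0$, let $\Pi_k=I$ and $\eta_k=0$.

Suppose $J$ is $L'$-Lipschitz on a convex set containing $z^k$, $z^{k+1}$ and $(x^{k+1},u^k,v^k)$. Then $\|\gamma^k-J(z^k)y^k\|\le L'\|y^k\|^2/2$, and Step 4 gives

$$\|E_{k+1}-E_k\Pi_k\|\le\tfrac32L'\|d^k\|,\qquad\|E_k\Pi_k\|_F^2=\|E_k\|_F^2-\eta_k^2. \tag{4.1}$$

The next lemma does not use Assumption A.

**Lemma 4.1.** *A run of Algorithm 1 that does not fail either stops at a KKT point or converges Q-superlinearly to one.*

*Proof.* Suppose the run is infinite. By (2.4), $\sum\|d^k\|<\infty$. So $z^k$ converges to a zero $z^*$ of $H$, and $\|z^k-z^*\|\le4b\|H(z^k)\|$ for $k\ge T$.

Let $L'$ be the sum of Lipschitz constants of $G'$ and $w'$ on a ball containing all the points involved. By (4.1),

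$$\|E_{k+1}\|_F\le(\|E_k\|_F^2-\eta_k^2)^{1/2}+\tfrac32\sqrt n\,L'\|d^k\| .$$

Hence $\{E_k\}$ is bounded. Squaring gives $\eta_k^2\le\|E_k\|_F^2-\|E_{k+1}\|_F^2+O(\|d^k\|)$, so $\sum\eta_k^2<\infty$.

For large $k$ we have $\|w'(z^k)d^k\|\le\rho$. Then (2.2), Taylor's formula and (2.4) give

$$\|H(z^{k+1})\|\le\big(\eta_k+\tfrac12L'\|d^k\|\big)\|d^k\|=o(\|H(z^k)\|).$$

Since $H$ is locally Lipschitz, $\|z^{k+1}-z^*\|\le4b\|H(z^{k+1})\|=o(\|z^k-z^*\|)$. □

**Theorem 4.1.** *Under Assumption A, Algorithm 1 does not fail. It stops at the KKT point $z(0)$ or converges Q-superlinearly to it. After the $n$ evaluations of Step 2, each iteration uses one evaluation and at least halves the residual.*

*Proof.* We show by induction that, for $k\ge T$,

$$\|z^k-z(0)\|\le R/2,\qquad\|E_k\|\le1/(4b),\qquad\|H(z^k)\|\le2^{T-k}\delta .$$

For $k=T$ this follows from (3.3) and (2.3). Assume it up to $k$. By Lemma 2.2(5), $d^i$ exists and $\|d^i\|\le\frac43b\|H(z^i)\|$ for $T\le i\le k$. Thus

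$$\|d^k\|\le\tfrac4{75}R,\qquad\sum_{i=T}^k\|d^i\|\le\tfrac83b\delta\le\tfrac8{75}R .$$

So $z^{k+1}$ and $(x^{k+1},u^k,v^k)$ lie within $R/25+8R/75<R/2$ of $z(0)$. Lemma 2.2(3) gives

$$\|H(z^{k+1})\|\le\Big(\frac1{4b}+\frac2{75b}\Big)\frac43b\|H(z^k)\|\le\frac12\|H(z^k)\| ,$$

so (2.4) holds. By (4.1),

$$\|E_{k+1}\|\le\frac1{20b}+\frac32L\cdot\frac8{75}R=\frac{21}{100b}\le\frac1{4b}.$$

This completes the induction. Lemma 4.1 gives the rate. By Lemma 2.2(4), $z(0)$ is the only zero of $H$ in $U(z(0))$. □

We now dispense with the constants and with Assumption A.

**Algorithm 2**

Choose any $\zeta^1$. For $j=1,2,\dots$, run Algorithm 1 from $\zeta^j$ with $(\beta,L,\rho)=(2^j,4^j,2^{-j})$. If the run fails, let $\zeta^{j+1}$ be an iterate of that run, possibly $\zeta^j$ itself, with least $\|H\|$.

**Theorem 4.2.** *Exactly one of the following occurs.*

(1) *Some run of Algorithm 2 stops at a KKT point or converges Q-superlinearly to one, without failing.*

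(2) *All runs fail, and $\{\zeta^j\}$ has no regular accumulation point.*

*In particular, (1) holds if $\{z:\|H(z)\|\le\|H(\zeta^1)\|\}$ is bounded and consists of regular points.*

*Proof.* By Lemma 4.1, it suffices to derive a contradiction when all runs fail and $\{\zeta^j\}$ has a regular accumulation point $\bar\zeta$. The numbers $\Delta_j=\|H(\zeta^j)\|$ are nonincreasing, with limit $\bar\Delta=\|H(\bar\zeta)\|$.

By Lemmas 2.1 and 2.2, there is a closed ball $Z$ of regular points about $\bar\zeta$ on which $H$ is injective. Its image contains the open ball of radius $3\epsilon$ about $H(\bar\zeta)$, for some $\epsilon>0$. Consider large $j$ with $\zeta^j\in Z$ and $\|H(\zeta^j)-H(\bar\zeta)\|<\epsilon$. The path from $\zeta^j$ then exists in $Z$ for all $t\in[0,1]$ with $(1-t)\Delta_j\le2\epsilon$. By Lemma 2.1, its points are $(2^j,4^j,2^{-j})$-regular.

If $\bar\Delta=0$, the whole path exists. By Theorem 4.1 the run does not fail, a contradiction.

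If $\bar\Delta>0$, decrease $\epsilon$ beforehand so that $2\epsilon\le\bar\Delta$. Apply Lemma 3.2 with $\bar t=1-2\epsilon/\Delta_j$ and the last $k$ with $t_k\ge\bar t$. The value $\delta_j$ of $\delta$ in run $j$ is at most $16^{-j}/100$. Hence, for large $j$,

$$\Delta_{j+1}\le\|H(z^k)\|\le\Delta_j-2\epsilon+2\delta_j<\bar\Delta-\epsilon+2\delta_j<\bar\Delta,$$

which is impossible. The last assertion follows because all $\zeta^j$ lie in the level set. □

## 5. Optimality

In this section $m=l=0$, so $H=f$, and the starting point is $0$. A *deterministic method* chooses each point as an arbitrary function of the given parameters and the earlier values of $f$. Its output, if any, is counted as one of its points.

**Theorem 5.1.** *There are absolute constants $c,C>0$ with the following property. Let $n\ge C$, let $\beta,L,\Delta>0$, put $\kappa=\beta^2L\Delta$, and fix a deterministic method.*

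(1) *If $1\le\kappa\le e^{n/20}$, there is a $C^\infty$ map $f$ with $\|f(0)\|\le\Delta$, satisfying Assumption A with $(\beta,L,\infty)$, such that $\|f\|\ge1/(\beta^2L)$ at the first $\lfloor c(n+n\kappa/\log n)\rfloor$ points of the method.*

(2) *If $C\le\kappa\le\log_2n$, the same holds for the first $\lfloor2^{c\kappa}\rfloor$ points, even when the method is given $f'(0)$.*

We need two lemmas. Fix a $C^\infty$ function $\sigma:R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. The first lemma joins the identity to a cyclic shift of order $D$, through Hessenberg matrices, in time $\log_2D$.

**Lemma 5.1.** *Let $D=2^q$ with $q\ge1$. There is a $C^\infty$ family $Q(s)$ of orthogonal $D\times D$ matrices, equal to $I$ for $s\le0$ and constant for $s\ge q$, such that $\|Q'\|$ and $\|Q''\|$ are bounded by an absolute constant and*

$$Q(s)e_k\in\mathrm{span}(e_1,\dots,e_{k+1})\quad(k<D),\qquad Q(q)e_D=\pm e_1. \tag{5.1}$$

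*Proof.* For each $i\le q$, split $\{1,\dots,D\}$ into consecutive blocks of length $2^i$. We arrange that $Q(i)$ is a signed cyclic shift on each block. That is, it sends $e_k$ to $\pm e_{k+1}$, except that the last vector of a block goes to $\pm$ the first. This holds for $Q(0)=I$.

Suppose $Q(i-1)$ is given. In a block of length $2^i$, let $i_0$ be the first index, $i_1$ the last index of the first half, and $i_2$ the last index. Then

$$Q(i-1)e_{i_1}=\pm e_{i_0},\qquad Q(i-1)e_{i_2}=\pm e_{i_1+1}.$$

Let $R_i(\varphi)$ rotate the plane of $e_{i_1},e_{i_2}$ by the angle $\varphi$ in every block and fix the other basis vectors. For $i-1\le s\le i$ put

$$Q(s)=Q(i-1)\,R_i\big(\tfrac\pi2\sigma(s-i+1)\big).$$

Only the columns $i_1$ and $i_2$ change. They stay in the span of $e_{i_0}$ and $e_{i_1+1}$, so the inclusion in (5.1) is preserved. At $s=i$ they equal $\pm e_{i_1+1}$ and $\pm e_{i_0}$, as required. The rotation planes are mutually orthogonal, so the first two derivatives of $R_i$ have norm at most $1$. □

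**Lemma 5.2.** *There are absolute constants $\beta_0,L_0\ge1$ with the following property. Let $D=2^q$ with $q\ge1$, let $N\ge1$, and suppose $4D\le n-1$ and $2ND<e^{(n-1)/16}$. For every deterministic method there is a $C^\infty$ map $f$ such that*

- *$f'(0)=I$ and $\|f(0)\|\le N(2q+2)$,*
- *Assumption A holds with $(\beta_0,L_0,\infty)$, and*
- *$\|f\|\ge1$ at the first $ND$ points of the method.*

*Proof.* **The family of maps.** Write $x=(\xi,y)\in R\times R^{n-1}$ and put $\Lambda=N(2q+1)$. Divide $[0,\Lambda)$ into $N$ half-open *windows* of length $2q+1$. Window $j$ will receive a matrix $V_j$ with orthonormal columns $a^j_1,\dots,a^j_D\in R^{n-1}$. Put $c_0=0$ and $c_j=c_{j-1}+2a_D^j$.

For $\xi$ in window $j$, with $s=\xi-(j-1)(2q+1)$, define

$$W(\xi)=I+V_j\big(Q(\min\{s,2q+1-s\})-I\big)V_j^T,\qquad c(\xi)=c_{j-1}+2\sigma(s-q)a_D^j .$$

Outside the windows let $W=I$, with $c=c_0$ for $\xi<0$ and $c=c_N$ for $\xi\ge\Lambda$. The matrix $W$ is orthogonal. Both $W$ and $c$ are $C^\infty$, and their first two derivatives are bounded by an absolute constant. The center $c$ moves only while $q\le s\le q+1$.

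Fix a unit vector $e\in R^{n-1}$ and a $C^\infty$ function $\chi$ equal to $1$ on $(-\infty,\frac14]$ and to $0$ on $[1,\infty)$. Set

$$f(\xi,y)=\big(\xi-\Lambda-1,\ F(\xi,y)\big),$$

$$F(\xi,y)=e+\chi\big(\|y-c(\xi)\|^2\big)\big(W(\xi)(y-c(\xi))-e\big).$$

We have $F=e$ unless $\|y-c(\xi)\|<1$. By the product and chain rules, $f''$ is therefore bounded as a bilinear map by an absolute constant $L_0\ge1$.

On the curve $(\xi,c(\xi))$, $0\le\xi\le\Lambda+1$, we have $f=(\xi-\Lambda-1,0)$ and

$$f'=\begin{pmatrix}1&0\\-Wc'&W\end{pmatrix},\qquad(f')^{-1}=\begin{pmatrix}1&0\\c'&W^T\end{pmatrix}.$$

So this curve is the Newton path from $0$, and Assumption A holds with $\beta_0=1+2\max|\sigma'|$. Also $f'(0)=I$ and $\|f(0)\|=\Lambda+1\le N(2q+2)$. These facts hold for every choice of the $V_j$.

**Choice of the matrices.** Divide the first $ND$ queries into $N$ consecutive rounds of $D$ queries. We construct $V_j$ during round $j$.

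After seeing the $k$-th query of round $j$, choose a unit vector $a_k^j$ orthogonal to $a^j_1,\dots,a^j_{k-1}$ and to $y-c_{j-1}$ for the first $k$ queries $(\xi,y)$ of that round. For $k=D$ require in addition that

$$|\langle a_D^j,\,y-c_{j-1}\rangle|\le\tfrac12\|y-c_{j-1}\|\quad\text{for all queries of rounds }1,\dots,j. \tag{5.2}$$

This is possible. The orthogonality conditions leave a subspace of dimension $p\ge(n-1)/2$. On its unit sphere, a cap $\{a:\langle a,a_0\rangle\ge\frac12\}$ with $\|a_0\|=1$ has normalized measure at most $e^{-p/8}$ [2, Lemma 2.2]. Condition (5.2) excludes a set covered by at most $2ND$ such caps, and $2NDe^{-p/8}<1$.

From (5.2), every query of rounds $1,\dots,j$ satisfies

$$\mathrm{dist}\big(y,\ \{c_{j-1}+\lambda a_D^j:\lambda\in R\}\big)\ge\tfrac{\sqrt3}2\|y-c_{j-1}\|, \tag{5.3}$$

$$\|y-c_j\|^2\ge\|y-c_{j-1}\|^2-2\|y-c_{j-1}\|+4\ge3. \tag{5.4}$$

**The answers.** Let $(\xi,y)$ be the $k$-th query of round $j$. We show that the final value of $F(\xi,y)$ is determined once $a_k^j$ has been chosen. This value is the answer given to the method.

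*Case 1: $\xi$ precedes window $j$.* Then $F(\xi,\cdot)$ is already fixed.

*Case 2: $\xi$ lies in window $j$.* Put $\bar y=y-c_{j-1}$. This vector is orthogonal to $a_k^j,\dots,a_D^j$, so

$$\|y-c(\xi)\|^2=\|\bar y\|^2+4\sigma(s-q)^2 .$$

If $s\ge q+1$, this is at least $4$, and $F=e$. If $s<q+1$, the inclusion in (5.1) shows that $W(\xi)\bar y$ depends only on $\bar y$, $s$ and $a_1^j,\dots,a_k^j$. The remaining term $2\sigma(s-q)W(\xi)a_D^j$ vanishes for $s\le q$. For $q<s<q+1$ it equals $\pm2\sigma(s-q)a_1^j$, with the fixed sign from (5.1). Thus $F(\xi,y)$ is determined.

*Case 3: $\xi$ lies in a window $i>j$.* By (5.4) for round $i-1$, we will have $\|y-c_{i-1}\|\ge\sqrt3$. By (5.3) for round $i$, we will then have $\|y-c(\xi)\|\ge\frac32$. Hence $F=e$.

*Case 4: $\xi\ge\Lambda$.* By (5.4) for round $N$, we will have $\|y-c_N\|\ge\sqrt3$. Hence $F=e$.

All answers therefore agree with the final map $f$. At a query with $\xi<\Lambda$, the first component of $f$ exceeds $1$ in absolute value. At a query with $\xi\ge\Lambda$, we have $\|F\|=1$. □

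*Proof of Theorem 5.1.* Put $\kappa_0=\beta_0^2L_0$, $\alpha=\kappa_0/(\beta^2L)$ and $\omega=\alpha\beta/\beta_0$. Replacing $f$ by $\alpha f(\cdot/\omega)$ changes the constants $(\beta_0,L_0)$ into $(\beta,L)$. It changes the residual bound $1$ into $\alpha\ge1/(\beta^2L)$, and $f'(0)$ into a fixed multiple of $I$. A method for the scaled maps yields one for the original maps. So Lemma 5.2 gives $ND$ unsuccessful points on an admissible problem whenever its hypotheses hold and

$$\kappa_0N(2q+2)\le\kappa .$$

For (1), let $D=2^q$ be the largest power of two with $4D\le n-1$. Then $D>(n-1)/8$ and $q\le\log_2n$. Put $N=\lfloor\kappa/(\kappa_0(2q+2))\rfloor$. For large $n$,

$$2ND\le\tfrac n2e^{n/20}<e^{(n-1)/16}.$$

If $N\ge1$, then $ND\ge D\max\{1,\kappa/(4\kappa_0(q+1))\}$, which is at least $c(n+n\kappa/\log n)$.

If $N=0$, then $\kappa=O(\log n)$, and it suffices to produce $n-1$ unsuccessful points. Take $f(x)=\beta^{-1}Ox-\Delta e_1$ with $O$ orthogonal. As the first $n-1$ queries arrive, define $O$ on their span as an isometry into $e_1^\perp$. Afterwards extend it to an orthogonal matrix. Assumption A holds, and $\|f\|\ge\Delta\ge1/(\beta^2L)$ at all these queries.

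For (2), take $C\ge4\kappa_0$, $N=1$ and $q=\lfloor\kappa/(2\kappa_0)\rfloor-1$. Then $q\ge1$ and $q\ge\kappa/(6\kappa_0)$. Also $4D\le2\sqrt n$, because $\kappa\le\log_2n$. The hypotheses of Lemma 5.2 hold for large $n$, and we obtain $D\ge2^{\kappa/(6\kappa_0)}$ unsuccessful points. □

Theorems 3.1 and 5.1 combine as follows.

**Corollary 5.1.** *Let $n\ge C$ and $1\le\kappa=\beta^2L\Delta\le e^{n/20}$. Consider all problems (1.1) in $n$ variables that satisfy Assumption A with known constants $(\beta,L,\rho)$ and have $\|H(z^0)\|\le\Delta$. The deterministic worst-case number of evaluations needed to reach $\|H\|\le1/(100\beta^2L)$ is*

$$\Theta\Big(n+\frac{n\kappa}{\log n}\Big),$$

*and Algorithm 1 attains this order.*
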